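# The subdifferential of the expectation of analytic composite max integrands and smoothing along polynomial curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke, Chen and Sun showed that smoothing a composite max integrand at a fixed point gives a selection whose expectation is a Clarke subgradient of the expectation function, even without regularity. The selection does not depend on the distribution. We ask whether such selections can recover the whole subdifferential. They can when the functions inside the maxima are real analytic in the decision variable. Each polynomial curve through the point defines a selection as a limit of smoothing gradients. For every distribution under which the integrand and its Lipschitz constant are integrable, the Clarke subdifferential is the closed convex hull of the expectations of these selections. For polynomial inner functions of bounded degree, curves of bounded degree suffice and no closure is needed. The formula extends to a Denjoy–Carleman class if and only if the class is quasianalytic. Every other such class contains an integrand for which no family of Borel selections gives the subdifferential for all finitely supported distributions.

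**Keywords** Stochastic optimization · Clarke subgradient · Smoothing · Non-regular integrands · Curve selection

**Mathematics Subject Classification** 90C15 · 49J52

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex, and let $\xi$ be a random vector with distribution $\rho$ on a Borel set $\Xi\subseteq\mathbb R^\ell$. Our subject is the first-order condition

$$0\in\partial F(\bar x)+\mathcal N_X(\bar x)\tag{1}$$

for minimizing $F(x):=\mathbb E[f(\xi,x)]$ over $X$. Here $f(\xi,\cdot)$ is Lipschitz near $\bar x\in X$ with an integrable constant, $\partial$ is the Clarke subdifferential, and $\mathcal N_X$ is the normal cone. A model supplies $f$ rather than $F$, and the standard link between them is the inclusion [6, Theorem 2.7.2]

$$\partial F(\bar x)\subseteq\mathbb E[\partial_xf(\xi,\bar x)].\tag{2}$$

The right-hand side consists of the expectations of all measurable selections. Equality holds if $f(\xi,\cdot)$ is almost surely Clarke regular, or if $-f(\xi,\cdot)$ is. In general, some selections have expectations that are not subgradients of $F$.

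For composite max (CM) integrands, Burke, Chen and Sun [3, Theorem 8] found a selection that needs no regularity. Let $\tilde f(\xi,x,\mu)$ be obtained by smoothing each maximum with a symmetric density. Under rank and boundedness conditions, they proved that the expectation of $\lim_{\mu\downarrow0}\nabla_x\tilde f(\xi,\bar x,\mu)$ belongs to $\partial F(\bar x)$. This limit is computed from one scenario, without knowledge of $\rho$. We call such selections *unbiased*. Their theorem gives one subgradient, whereas (1) involves all of them. This raises the question: *are there enough unbiased selections to recover $\partial F(\bar x)$?*

There are when the functions inside the maxima are analytic in $x$. Let $\mathcal P$ be the set of polynomial curves $\gamma:\mathbb R\to\mathbb R^n$ with $\gamma(0)=\bar x$. We prove that

$$\partial F(\bar x)=\operatorname{cl}\operatorname{co}\{\mathbb E[u_\gamma(\xi)]\mid\gamma\in\mathcal P\},\qquad u_\gamma(\xi)=\lim_{t\downarrow0}\nabla_x\tilde f\big(\xi,\gamma(t),e^{-1/t}\big).\tag{3}$$

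The constant curve gives the selection of [3].

For example, take $f(\xi,x)=\xi\,|x_2-\xi x_1^2|$ with $\xi\sim N(0,1)$ and $\bar x=0$. The right-hand side of (2) is $\{0\}\times\sqrt{2/\pi}\,[-1,1]$, and the constant curve gives the subgradient $0$. Along any other polynomial curve, $x_2/x_1^2$ tends to some $a\in[-\infty,\infty]$, and

$$\mathbb E[u_\gamma]=\big(0,\ \mathbb E[\xi\operatorname{sgn}(a-\xi)]\big)=\big(0,\,-\sqrt{2/\pi}\,e^{-a^2/2}\big).$$

Hence $\partial F(0)=\{0\}\times\sqrt{2/\pi}\,[-1,0]$.

Sequential formulas and upper estimates for nonconvex integral functionals are given in [7, 11]. Lexicographic derivatives [12] are linear in the function and so are natural candidates for unbiased selections. However, they depend only on the directional derivative at $\bar x$, and in the example all of them have expectation $0$. If $f$ and the density of $\rho$ are globally subanalytic, then $F$ is definable in an o-minimal structure (see [2]), and ordinary curve selection applies to it. This fails for general $\rho$, since even $\mathbb E|x-\xi|$ can have a dense set of kinks. The closest recent work is by Tian and Royset [18]. They prove that subdifferentials of sample averages converge uniformly to those of $F$ if, for instance, the functions $f(\xi,\cdot)$ are definable in an o-minimal structure with a countable language. This describes $\partial F$ as a limit of random sets. Formula (3) describes it by fixed selections, and it requires no countability or uniformity condition on the analytic functions.

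Our main results are formula (3) for quasianalytic inner functions (Theorem 3), a finite-dimensional version for polynomial inner functions (Theorem 4), and the necessity of quasianalyticity (Theorem 5). Theorem 3 is derived from formulas for the Clarke and Mordukhovich subdifferentials that also cover nested maxima of analytic functions (Theorem 2).

Sect. 2 defines unbiased selections and recalls CM integrands. Sect. 3 proves a curve selection theorem for measurable families. The subdifferential formulas are in Sect. 4 and the counterexample is in Sect. 5. The Appendix states the results we quote.

## 2 Unbiased selections and CM integrands

Throughout, $U$ is a bounded open cube centered at $\bar x$, $\mathbb B$ is the closed unit ball, and $\mathbb S$ is the unit sphere.

### 2.1 LL integrands

**Definition 1** (*LL integrands and admissible distributions*) A function $f:\Xi\times U\to\mathbb R$ is a locally Lipschitz (LL) integrand if it is Borel in $\xi$ and Lipschitz on $U$ for each $\xi$. Let $\kappa(\xi)$ be the least Lipschitz constant. A Borel probability measure $\rho$ on $\Xi$ is *admissible* if $\kappa$ and $f(\cdot,\bar x)$ are $\rho$-integrable.

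Every finitely supported distribution is admissible. The Lebesgue measurable integrands of [3] fit this definition after shrinking $U$ and deleting a null set.

**Definition 2** (*Unbiased selections*) A Borel mapping $w:\Xi\to\mathbb R^n$ is an *unbiased selection* at $\bar x$ if $\mathbb E[w]$ exists and lies in $\partial F(\bar x)$ for every admissible $\rho$. A family $\mathcal W$ of unbiased selections is *complete* if, for every admissible $\rho$,
$$\partial F(\bar x)=\operatorname{cl}\operatorname{co}\{\mathbb E[w]\mid w\in\mathcal W\}.$$

Taking point masses shows that $w(\xi)\in\partial_xf(\xi,\bar x)$ for all $\xi$.

We pass from directional derivatives to subgradients by the formula that defines the Steiner point of a convex body [16]. For a positively homogeneous Lipschitz function $h$ on $\mathbb R^n$, put $\|h\|_{\mathbb S}:=\max_{\mathbb S}|h|$ and

$$s(h):=\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}\nabla h(v)\,dv=n\int_{\mathbb S}h(v)\,v\,d\varsigma(v),$$

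where $\varsigma$ is the uniform probability measure on $\mathbb S$. The two integrals agree by the divergence theorem. The mapping $s$ is linear, vanishes on even functions, and satisfies $s(\langle z,\cdot\rangle)=z$ and $\|s(h)\|\le n\|h\|_{\mathbb S}$.

**Lemma 1** (Mean gradients are subgradients) *If $\Phi$ is Lipschitz near $x$ and has a directional derivative $h=d\Phi(x)$, then $s(h)\in\partial\Phi(x)$.*

*Proof* For all $v,v'$,
$$h(v+v')-h(v)=\lim_{t\downarrow0}\frac{\Phi(x+tv+tv')-\Phi(x+tv)}t\le\widehat d\Phi(x)(v').$$
So every gradient of $h$ lies in the compact convex set $\partial\Phi(x)$, and so does their mean. ∎

### 2.2 CM integrands and their smoothing

**Definition 3** (*CM integrands*; cf. [3, Definition 7]) A CM integrand has the form
$$f(\xi,x)=q\big(c(\xi,x)+C(g(\xi,x))\big),\qquad C(y)=(p_1(y_1),\dots,p_m(y_m)).$$
Here $q:\mathbb R^m\to\mathbb R$ is $C^1$. The mappings $c$ and $g$ are Borel in $\xi$ and $C^1$ in $x$ near $\operatorname{cl}U$. Each $p_i$ is convex and piecewise linear, and we write it as a finite sum
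$$p_i(t)=a_it+a_i'+\sum_j\lambda_{ij}|t-t_{ij}|.$$
We call $g$ the *inner mapping*.

A CM integrand is an LL integrand. Let $q_i(\xi,x)$ be the $i$th partial derivative of $q$ at $c(\xi,x)+C(g(\xi,x))$. For an array $\sigma=(\sigma_{ij})$ with entries in $\{-1,0,1\}$, set

$$G(\xi,x,\sigma):=\sum_iq_i(\xi,x)\Big[\nabla_xc_i(\xi,x)+\Big(a_i+\sum_j\lambda_{ij}\sigma_{ij}\Big)\nabla_xg_i(\xi,x)\Big].\tag{4}$$

Put $\sigma_{ij}(\xi,x):=\operatorname{sgn}(g_i(\xi,x)-t_{ij})$, with $\operatorname{sgn}0=0$. The chain rule for directional derivatives gives

$$d_xf(\xi,x)(v)=\langle G(\xi,x,\sigma(\xi,x)),v\rangle+\sum_{(i,j):\,\sigma_{ij}(\xi,x)=0}\lambda_{ij}\,q_i(\xi,x)\,|\langle\nabla_xg_i(\xi,x),v\rangle|.\tag{5}$$

The last sum is even in $v$. Therefore

$$u(\xi,x):=s(d_xf(\xi,x))=G(\xi,x,\sigma(\xi,x)),\tag{6}$$

which is the selection in [3, (45)].

Let $\beta$ be a symmetric probability density with finite first moment and distribution function $\phi$. As in [3], the smoothing $\tilde f(\xi,x,\mu)$ is obtained by replacing each $p_i$ with $\tilde p_i(t,\mu):=\int p_i(t-\mu r)\beta(r)\,dr$. Then $\tilde p_i-p_i=O(\mu)$ uniformly in $t$, and

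$$\nabla_t\tilde p_i(t,\mu)=a_i+\sum_j\lambda_{ij}\,\zeta\Big(\frac{t-t_{ij}}\mu\Big),\qquad\zeta:=2\phi-1.\tag{7}$$

The function $\zeta$ is continuous, with $\zeta(0)=0$ and $\zeta(\pm\infty)=\pm1$.

**Definition 4** (*Denjoy–Carleman classes*) Let $1=M_0\le M_1\le\cdots$ be a log-convex sequence. A function is of class $C^M$ if it is $C^\infty$ on a neighborhood of $\operatorname{cl}U$ and, for some $K$, its partial derivatives of each order $j$ are bounded there by $K^{j+1}j!M_j$. The class is *quasianalytic* if $\sum_{j\ge1}M_{j-1}/(jM_j)=\infty$.

The choice $M_j\equiv1$ gives the analytic functions. The Gevrey classes, $M_j=(j!)^r$ with $r>0$, are not quasianalytic. When we assume that each $g(\xi,\cdot)$ is of class $C^M$, the constant $K$ may depend on $\xi$ in any way.

## 3 Curve selection for measurable families

Fix an o-minimal structure on the real field, and let "definable" refer to it (Sect. 7.2). The main example is the structure $\mathbb R_M$ generated by a quasianalytic class $C^M$.

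### 3.1 A cutting lemma

The next lemma is modeled on the cuttings of computational geometry. For uniformly definable families, results of this kind are due to Chernikov and Starchenko [5] and to Chernikov, Galvin and Starchenko [4]. We use the familiar decomposition into graphs and bands. Our family is only Borel in its parameter, so we give a full proof.

**Lemma 2** (Cutting a measurable family) *Let $(\Omega,\nu)$ be a standard Borel probability space. Let $\psi$ be a Borel function on $\Omega\times\mathbb R^n$ with finitely many values, and suppose that $\psi(\omega,\cdot)$ is definable for each $\omega$. For every $\varepsilon>0$ there is a finite partition of $\mathbb R^n$ into definable sets $Q$, each of which satisfies*
$$\nu\{\omega\mid\psi(\omega,\cdot)\text{ is not constant on }Q\}\le\varepsilon.$$

*Proof* Events of this kind are projections of Borel sets and hence are measurable. We use induction on $n$, the case $n=0$ being trivial. Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$.

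*Step 1: breakpoints.* Call $t$ a breakpoint of $(\omega,y)$ if $\psi(\omega,y,\cdot)$ is constant on no neighborhood of $t$. By o-minimality, the number $N(\omega,y)$ of breakpoints is finite. Consequently, $t$ is not a breakpoint if and only if $\psi(\omega,y,r)=\psi(\omega,y,t)$ for all rational $r$ near $t$. This is a Borel condition on $(\omega,y,t)$.

Let $b_j(\omega,y)$ be the $j$th smallest breakpoint, and put $b_j:=0$ if $j>N$. The functions $N$ and $b_j$ are Borel by the Lusin–Novikov theorem. For fixed $\omega$, uniform finiteness gives $\sup_yN(\omega,y)<\infty$, and $N$ and $b_j$ are definable in $y$. Choose $K\ge1$ such that
$$\nu\{\omega\mid\sup\nolimits_yN(\omega,y)>K\}\le\varepsilon/2.$$

If $N(\omega,y)\le K$, let $W(\omega,y)$ list, from left to right, the values of $\psi(\omega,y,\cdot)$ at the $N$ breakpoints and on the $N+1$ complementary intervals. Otherwise put $W(\omega,y):=*$. Then $W$ has finitely many values, is Borel, and is definable in $y$. When $W\ne*$, the value $\psi(\omega,y,t)$ is determined by $W(\omega,y)$ and the signs of $t-b_j(\omega,y)$, $j=1,\dots,K$.

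*Step 2: partition of $\mathbb R^{n-1}$.* Let $\Theta:=\Omega\times\{1,\dots,K\}$, and let $\pi$ be the product of $\nu$ with the uniform distribution. For $\theta=(\omega,j)$ write $b_\theta(y):=b_j(\omega,y)$. Choose $\delta\in(0,1)$ with $\delta^2+4K\delta\le\varepsilon/2$. Apply the induction hypothesis, with tolerance $\delta^2$, to the space $(\Theta^2,\pi\otimes\pi)$ and the function
$$(\theta,\theta',y)\mapsto\big(W(\omega,y),\ \operatorname{sgn}(b_\theta(y)-b_{\theta'}(y))\big),\qquad\theta=(\omega,j).$$

Fix a nonempty piece $Q'$ of the resulting partition and a point $y_0\in Q'$. Say that $\theta$ and $\theta'$ *cross* if $\operatorname{sgn}(b_\theta-b_{\theta'})$ is not constant on $Q'$. The crossing pairs have measure at most $\delta^2$. So does the set of $\omega$ for which $W(\omega,\cdot)$ is not constant on $Q'$. By Fubini's theorem and Markov's inequality, there is a Borel set $\Theta_0$ with $\pi(\Theta_0)\ge1-\delta$, each element of which crosses a set of measure at most $\delta$.

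Apply the Glivenko–Cantelli theorem to the real random variable $b_\theta(y_0)$, with $\theta$ drawn from $\pi$ conditioned on $\Theta_0$. It gives a finite sample such that every interval free of sample values has conditional probability at most $\delta$. Thus there are $\theta_1,\dots,\theta_r\in\Theta_0$ whose values $\tau_i:=b_{\theta_i}(y_0)$ are strictly increasing and satisfy

$$\pi\{\theta\mid\tau_i<b_\theta(y_0)<\tau_{i+1}\}\le2\delta,\qquad i=0,\dots,r,\tag{8}$$

where $\tau_0:=-\infty$ and $\tau_{r+1}:=\infty$. Put $b_{\theta_0}\equiv-\infty$ and $b_{\theta_{r+1}}\equiv\infty$. These two cross nothing.

*Step 3: partition of $Q'\times\mathbb R$.* Partition $Q'\times\mathbb R$ by the signs of $t-b_{\theta_i}(y)$, $i=1,\dots,r$, and let $Q$ be a piece. Call $\theta$ *bad* if $\operatorname{sgn}(t-b_\theta(y))$ is not constant on $Q$.

If $t=b_{\theta_i}(y)$ on $Q$ for some $i$, then every bad $\theta$ crosses $\theta_i$. Otherwise there is an $i\in\{0,\dots,r\}$ with $b_{\theta_i}(y)<t<b_{\theta_{i+1}}(y)$ on $Q$. Suppose that $\theta$ crosses neither $\theta_i$ nor $\theta_{i+1}$, and that $b_\theta(y_0)\notin(\tau_i,\tau_{i+1})$. Then either $b_\theta\le b_{\theta_i}$ on $Q'$ or $b_\theta\ge b_{\theta_{i+1}}$ on $Q'$, so $\theta$ is not bad. By (8), the bad $\theta$ have measure at most $4\delta$ in both cases.

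The set of $\omega$ for which some $(\omega,j)$ is bad therefore has measure at most $4K\delta$. By Step 1, $\psi(\omega,\cdot)$ is constant on $Q$ outside a set of measure at most $\varepsilon/2+\delta^2+4K\delta\le\varepsilon$. ∎

### 3.2 Limits along curves

Let $\Gamma$ be the set of definable curves $\gamma:(0,\tau)\to U$ with $\gamma(t)\to\bar x$ as $t\downarrow0$. We regard $\mathcal P$ as a subset of $\Gamma$.

**Definition 5** (*Tame mappings*) A Borel mapping $\psi:\Xi\times U\to\mathbb R^k$ is *tame at $\bar x$* if there is a Borel mapping $\psi_0$ with the following properties for every $\xi$:

(i) $\psi_0(\xi,\cdot)$ is definable;

(ii) $\psi(\xi,x^j)-\psi_0(\xi,x^j)\to0$ for every sequence $x^j\to\bar x$ in $U$.

**Theorem 1** (Curve selection under the expectation) *Let $\psi$ be tame at $\bar x$, with $\|\psi(\xi,x)\|\le\hat\kappa(\xi)$ for a finite Borel function $\hat\kappa$.*

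(a) *For each $\gamma\in\Gamma$, the limit $\psi_\gamma(\xi):=\lim_{t\downarrow0}\psi(\xi,\gamma(t))$ exists for all $\xi$ and is Borel.*

(b) *If $\hat\kappa$ is $\rho$-integrable and $\varepsilon>0$, there are a finite set $\Gamma_\varepsilon\subseteq\Gamma$ and a neighborhood $V$ of $\bar x$ such that*
$$\min_{\gamma\in\Gamma_\varepsilon}\mathbb E\|\psi(\xi,x)-\psi_\gamma(\xi)\|\le\varepsilon\qquad\text{for all }x\in V.$$

(c) *If the structure is $\mathbb R_M$, one can take $\Gamma_\varepsilon\subseteq\mathcal P$ in* (b)*, provided the inequality is required only for Lebesgue almost all $x\in V$.*

*Proof* Projecting $\psi_0(\xi,x)$ onto $\hat\kappa(\xi)\mathbb B$ preserves the conditions of Definition 5, so we may assume $\|\psi_0\|\le\hat\kappa$. A bounded definable function of $t$ has a limit as $t\downarrow0$. This proves (a) and shows that $\psi$ and $\psi_0$ have the same limits. By dominated convergence, $\mathbb E\|\psi(\xi,x)-\psi_0(\xi,x)\|\to0$ as $x\to\bar x$. It therefore suffices to prove (b) and (c) when $\psi=\psi_0$.

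Choose $R>0$ with $\mathbb E[\hat\kappa\,\mathbf 1_{\{\hat\kappa>R\}}]\le\varepsilon/6$. Choose a semialgebraic function $r$ on $\mathbb R^k$ with finitely many values such that points of $R\mathbb B$ with the same value are within $\varepsilon/3$ of each other. Apply Lemma 2, with tolerance $\varepsilon/(6R)$, to $r\circ\psi$ extended by a constant outside $U$. If $x,x'\in U$ lie in the same piece $Q$, then

$$\mathbb E\|\psi(\xi,x)-\psi(\xi,x')\|\le\frac\varepsilon3+2R\cdot\frac\varepsilon{6R}+2\cdot\frac\varepsilon6=\varepsilon.\tag{9}$$

Take $V\subseteq U$ so small that it meets only pieces with $\bar x\in\operatorname{cl}Q$. Each such piece contains a curve $\gamma\in\Gamma$. Setting $x'=\gamma(t)$ in (9) and letting $t\downarrow0$ proves (b).

For (c), argue in the same way with the sets $\operatorname{int}Q$. They cover $\mathbb R^n$ up to a null set, and Lemma 3 of the Appendix supplies polynomial curves in those that have $\bar x$ in their closure. ∎

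## 4 The subdifferential of $F$

### 4.1 Tame integrands

Call an LL integrand $f$ *tame at $\bar x$* if each $f(\xi,\cdot)$ is directionally differentiable on $U$ and $(\xi,x)\mapsto d_xf(\xi,x)(v)$ is tame at $\bar x$ for every $v$. This holds whenever each $f(\xi,\cdot)$ is definable. In particular, it holds in $\mathbb R_M$ if each $f(\xi,\cdot)$ is built from functions analytic near $\operatorname{cl}U$ by finitely many sums, products, maxima and minima.

For a tame integrand and $\gamma\in\Gamma$, Theorem 1(a) allows us to define

$$h_\gamma(\xi,v):=\lim_{t\downarrow0}d_xf(\xi,\gamma(t))(v),\qquad u_\gamma(\xi):=s(h_\gamma(\xi,\cdot)).\tag{10}$$

The function $h_\gamma(\xi,\cdot)$ is positively homogeneous and $\kappa(\xi)$-Lipschitz. Hence $u_\gamma$ is Borel and $\|u_\gamma\|\le\kappa$. Neither object depends on $\rho$.

**Theorem 2** (Subdifferentials for tame integrands) *Let $f$ be an LL integrand that is tame at $\bar x$.*

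(a) *The mappings $u_\gamma$, $\gamma\in\Gamma$, form a complete family of unbiased selections. If the structure is $\mathbb R_M$, those with $\gamma\in\mathcal P$ already form a complete family.*

(b) *Let $\rho$ be admissible. A vector $z$ belongs to the Mordukhovich subdifferential $\partial^MF(\bar x)$ if and only if, for every $\varepsilon>0$, there is a $\gamma\in\Gamma$ with*
$$\mathbb E[h_\gamma(\xi,v)]\ge\langle z,v\rangle-\varepsilon\|v\|\qquad\text{for all }v\in\mathbb R^n.\tag{11}$$

*Proof* Fix an admissible $\rho$ and put $H_\gamma:=\mathbb E[h_\gamma(\xi,\cdot)]$. By dominated convergence, $F$ is directionally differentiable, $dF(x)=\mathbb E[d_xf(\xi,x)]$, and $dF(\gamma(t))\to H_\gamma$ pointwise. All these functions are $\mathbb E[\kappa]$-Lipschitz, so

$$\|dF(\gamma(t))-H_\gamma\|_{\mathbb S}\to0\qquad(t\downarrow0).\tag{12}$$

Now apply Theorem 1 to $\psi(\xi,x):=(d_xf(\xi,x)(v_j))_{j\le k}$, where $v_1,\dots,v_k$ is a sufficiently fine net in $\mathbb S$. For each $\varepsilon>0$ we obtain a neighborhood $V_\varepsilon$ of $\bar x$ such that

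$$\inf_{\gamma\in\Gamma}\|dF(x)-H_\gamma\|_{\mathbb S}<\varepsilon\qquad\text{for all }x\in V_\varepsilon.\tag{13}$$

In $\mathbb R_M$ the same holds with $\mathcal P$ in place of $\Gamma$, for $x$ outside a null set $Z_\varepsilon$.

(a) Fubini's theorem and (12) give
$$\mathbb E[u_\gamma]=s(H_\gamma)=\lim_{t\downarrow0}s(dF(\gamma(t))).$$
By Lemma 1 and the closedness of the graph of $\partial F$, this vector lies in $\partial F(\bar x)$. So $u_\gamma$ is unbiased.

Conversely, suppose that $x^k\to\bar x$ and $\nabla F(x^k)\to z$. Since $\nabla F(x^k)=s(dF(x^k))$, inequality (13) puts $\nabla F(x^k)$ within $n\varepsilon$ of some $\mathbb E[u_\gamma]$ for all large $k$. Hence $z\in\operatorname{cl}\{\mathbb E[u_\gamma]\mid\gamma\in\Gamma\}$. Completeness follows from the gradient formula (16). For $\mathcal P$, use (16) with the null set $\bigcup_jZ_{1/j}$.

(b) If $z\in\partial^MF(\bar x)$, there are $x^k\to\bar x$ and $z^k\to z$ with $dF(x^k)\ge\langle z^k,\cdot\rangle$. Then (11) follows from (13), used with $\varepsilon/2$.

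Conversely, assume (11). By (12), for small $t$ the point $x=\gamma(t)$ satisfies $dF(x)\ge\langle z,\cdot\rangle-2\varepsilon\|\cdot\|$. Since $F$ is Lipschitz, $x$ is a local minimizer of $F-\langle z,\cdot\rangle+3\varepsilon\|\cdot-x\|$. The sum rule gives $z\in\partial^MF(x)+3\varepsilon\mathbb B$. Both $t$ and $\varepsilon$ can be taken arbitrarily small, and the graph of $\partial^MF$ is closed. Hence $z\in\partial^MF(\bar x)$. ∎

### 4.2 CM integrands with quasianalytic inner mapping

For CM integrands the selections (10) are explicit and can be reached by smoothing. The functions $q$ and $c$ remain merely $C^1$, and no rank condition is imposed on $g$.

**Theorem 3** (All subgradients by smoothing along polynomial curves) *Let $f$ be a CM integrand such that every $g(\xi,\cdot)$ belongs to a fixed quasianalytic class $C^M$, for example the analytic functions. For $\gamma\in\mathcal P$, let $\sigma^\gamma_{ij}(\xi)$ be the sign of the first nonzero Taylor coefficient of $t\mapsto g_i(\xi,\gamma(t))-t_{ij}$ at $t=0$, or $0$ if there is none. Then $f$ is tame at $\bar x$ in $\mathbb R_M$, and the following hold.*

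(a) *For every $\xi$ and every $\gamma\in\mathcal P$,*
$$u_\gamma(\xi)=G(\xi,\bar x,\sigma^\gamma(\xi))=\lim_{t\downarrow0}\nabla_x\tilde f\big(\xi,\gamma(t),e^{-1/t}\big).$$

(b) *For every admissible $\rho$,*
$$\partial F(\bar x)=\operatorname{cl}\operatorname{co}\{\mathbb E[u_\gamma]\mid\gamma\in\mathcal P\},\qquad\widehat dF(\bar x)(v)=\sup_{\gamma\in\mathcal P}\mathbb E\langle u_\gamma,v\rangle.$$

(c) *Suppose also that $|\tilde f|$ and $\|\nabla_x\tilde f\|$ have a $\rho$-integrable bound for $(x,\mu)$ near $(\bar x,0)$, as in [3, Definition 4]. Then $\widetilde F:=\mathbb E[\tilde f]$ satisfies $\nabla_x\widetilde F(\gamma(t),e^{-1/t})\to\mathbb E[u_\gamma]$ as $t\downarrow0$.*

*Proof* In (5), replace $x$ by $\bar x$ everywhere except in the sign array $\sigma(\xi,x)$. The resulting function is Borel. For fixed $\xi$ and $v$ it depends on $x$ only through that array, so it is definable in $\mathbb R_M$. It differs from (5) by $o(1)$ as $x\to\bar x$, because $q_i$, $\nabla_xc_i$ and $\nabla_xg_i$ are continuous in $x$. Thus $f$ is tame at $\bar x$, and (b) follows from Theorem 2(a).

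Fix $\xi$ and $\gamma$, and put $\varphi(t):=g_i(\xi,\gamma(t))-t_{ij}$. This function is smooth and definable near $0$. If all its Taylor coefficients vanish, then $\varphi(t)=0$ for small $t>0$ by Theorem 6(i). Otherwise $\varphi(t)\sim at^k$ for some $a\ne0$ and $k\ge0$. In both cases,
$$\operatorname{sgn}\varphi(t)=\sigma_{ij}^\gamma(\xi)\ \text{ for small }t>0,\qquad\zeta\big(e^{1/t}\varphi(t)\big)\to\sigma_{ij}^\gamma(\xi).$$
The first relation and (6) give $u_\gamma(\xi)=\lim_{t\downarrow0}u(\xi,\gamma(t))=G(\xi,\bar x,\sigma^\gamma(\xi))$. The second relation, (7) and the chain rule show that the smoothing gradients have the same limit. This proves (a).

Under the hypothesis of (c), dominated convergence gives first $\nabla_x\widetilde F=\mathbb E[\nabla_x\tilde f]$ and then the stated limit. ∎

**Remark 1** Any $\mu(t)>0$ that is $o(t^k)$ for every $k$ can replace $e^{-1/t}$. No fixed power can. Following an example in [15], take $f(x)=2|x|-|2x|\equiv0$. Then $\nabla_x\tilde f(zt^k,t^k)=2\zeta(z)-2\zeta(2z)$. This is nonzero for some $z>0$, since otherwise $\zeta(2^jz)$ would be independent of $j\in\mathbb Z$.

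**Corollary 1** (Stationarity and exact interchange) *Let $f$ be as in Theorem 3, and let $\rho$ be admissible.*

(a) *Condition (1) holds if and only if $\sup_{\gamma\in\mathcal P}\mathbb E\langle u_\gamma,x-\bar x\rangle\ge0$ for all $x\in X$.*

(b) *Equality holds in (2) if and only if, for every $v$, there are $\gamma_k\in\mathcal P$ with $\langle u_{\gamma_k}(\xi),v\rangle\to\widehat d_xf(\xi,\bar x)(v)$ for almost every $\xi$.*

*Proof* Condition (1) says that some $z\in\partial F(\bar x)$ satisfies $\langle z,x-\bar x\rangle\ge0$ on $X$. So (a) follows from Theorem 3(b) and the minimax theorem.

The right-hand side of (2) has support function $\mathbb E[\widehat d_xf(\xi,\bar x)(\cdot)]$. By Theorem 3(b), equality in (2) means that, for each $v$, the expectation of $\widehat d_xf(\xi,\bar x)(v)-\langle u_\gamma(\xi),v\rangle$ has infimum $0$ over $\mathcal P$. This difference lies in $[0,2\kappa(\xi)\|v\|]$. Passing to an almost surely convergent subsequence gives one implication in (b), and dominated convergence gives the other. ∎

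### 4.3 Polynomial inner mappings

**Theorem 4** (A finite-dimensional formula) *For $n,D\ge1$ there is an integer $\Delta=\Delta(n,D)$ with the following property. If $f$ is a CM integrand, every $g_i(\xi,\cdot)$ is a polynomial of degree at most $D$, and $\rho$ is admissible, then*
$$\partial F(\bar x)=\operatorname{co}\{\mathbb E[u_\gamma]\mid\gamma\in\mathcal P,\ \deg\gamma\le\Delta\}.$$
*One can take $\Delta(n,1)=n$ and $\Delta(n,D)\le c_nD^{4n+8}$, where $c_n$ depends only on $n$.*

*Proof* The inclusion $\supseteq$ follows from Theorem 3. By (16), it suffices to show that every limit $z$ of values of $\nabla F$ at Lebesgue points tending to $\bar x$ equals some $\mathbb E[u_\gamma]$ with $\deg\gamma\le\Delta$.

For each $k$, the set of $x$ with $\|x-\bar x\|<1/k$ and $\|\nabla F(x)-z\|<1/k$ has positive measure. Choose $x^k$ in this set, inductively, so that all coordinates of all the $x^k$ are algebraically independent over $\mathbb Q$. Let $\mathcal V$ be the space of polynomials of degree at most $D$, equipped with an inner product, and let $L:=\dim\mathcal V$. The interpolation determinant of $L$ points in the monomial basis is a nonzero polynomial with integer coefficients. Hence no nonzero $P\in\mathcal V$ vanishes at $L$ of the points $x^k$.

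Put $\mathcal V_1:=\mathcal V$. Given $\mathcal V_j\ne\{0\}$, evaluation at $x^k$ is a nonzero functional on $\mathcal V_j$ for large $k$. Pass to a subsequence along which these functionals, normalized, converge to $\langle P_j,\cdot\rangle$ for a unit vector $P_j\in\mathcal V_j$. Set $\mathcal V_{j+1}:=\mathcal V_j\cap P_j^\perp$. After $L$ steps we have a basis $P_1,\dots,P_L$ with

$$P_j(x^k)>0\ \text{ for large }k,\qquad P_{j+1}(x^k)/P_j(x^k)\to0.\tag{14}$$

Thus the eventual sign of any $P\in\mathcal V$ along $(x^k)$ is the sign of its first nonzero coordinate in this basis.

Suppose that $\gamma\in\mathcal P$ satisfies (14) with $\gamma(t)$, $t\downarrow0$, in place of $x^k$. Then every $P\in\mathcal V$ has the same eventual sign along $\gamma$ as along $(x^k)$. Applying this to the polynomials $g_i(\xi,\cdot)-t_{ij}$ gives $u(\xi,x^k)\to u_\gamma(\xi)$ for every $\xi$. Since $\nabla F(x^k)=s(dF(x^k))=\mathbb E[u(\xi,x^k)]$ and $\|u\|\le\kappa$, we get $z=\mathbb E[u_\gamma]$.

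It remains to find such a curve of bounded degree. If $D=1$, then $\mathcal V_2$ consists of the affine functions vanishing at $\bar x$. So $P_2,\dots,P_{n+1}$ are coordinates centered at $\bar x$, and we define $\gamma$ by $P_{j+1}(\gamma(t))=t^j$.

In general, (14) shows that $(\bar x,0)$ is a boundary point of
$$O:=\{(x,e)\in\mathbb R^{n+1}\mid P_j(x)>0\ (j\le L),\quad eP_j(x)-P_{j+1}(x)>0\ (j<L)\}.$$
By Theorem 7, a half-branch of an algebraic curve of degree $\delta\le c_n'(D+1)^{4n+7}$ enters $O$ from this point. Let $\alpha(t)$ be its primitive Puiseux parametrization, which is real analytic. Each polynomial defining $O$ is positive on $\alpha(t)$ for small $t>0$. By Bézout's theorem, it vanishes along $\alpha$ to order at most $(D+1)\delta$. The Taylor polynomial $(\gamma(t),e(t))$ of $\alpha$ of that degree therefore also lies in $O$ for small $t>0$. Since $e(t)\to0$, the curve $\gamma$ satisfies (14). ∎

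**Example 1** The degree must grow exponentially with $n$. For $n,D\ge2$ and $\bar x=0$, take the single scenario
$$f(x)=\sum_{i=1}^{n-1}\big(|x_{i+1}|-|x_{i+1}-x_i^D|\big).$$
Coordinate $i+1$ of $u_\gamma$ is at most $2$, with equality exactly when $0<\gamma_{i+1}(t)<\gamma_i(t)^D$ for small $t>0$. The curve $\gamma_i(t)=t^{(D+1)^{i-1}}$ gives the subgradient $(0,2,\dots,2)$. Any convex combination representing this vector uses only curves that satisfy all these inequalities. For such a curve, $\gamma_n$ is nonzero and vanishes to order at least $D^{n-1}$. Hence $\Delta(n,D)\ge D^{n-1}$.

**Example 2** The closure in Theorem 3 cannot be dropped. Let $f(\xi,x)=|x_2|-|x_2-x_1^\xi|$, where $\xi$ takes each of the values $2,3,\dots$ with positive probability. The curves $(t,t^k)$, $k\to\infty$, show that $(0,2)\in\partial F(0)$. No polynomial curve satisfies $0<\gamma_2<\gamma_1^\xi$ near $0$ for every $\xi$. So every $\mathbb E[u_\gamma]$ has second coordinate less than $2$.

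## 5 The necessity of quasianalyticity

One might hope to treat other smooth inner mappings by using more curves, or by a different construction. The next theorem rules out every construction of Borel selections. The coding of a binary sequence by disjoint bumps follows Tian and Royset [17]. The category argument for finitely additive measures is classical.

**Theorem 5** (No complete family without quasianalyticity) *Suppose that $C^M$ is not quasianalytic. There are a compact set $\Xi$ and a CM integrand on $\Xi\times(-1,1)^2$ of censored regression type,*
$$f(\xi,x)=\tfrac12\big(\max\{g(\xi,x),0\}-b(\xi)\big)^2,$$
*with $g(\xi,\cdot)$ of class $C^M$ and $\nabla_xg\ne0$ everywhere, together with a two-point distribution $\rho_0$, such that the following hold at $\bar x=0$.*

(a) *Under $\rho_0$, $\partial F(0)=\{0\}\times[-\frac12,\frac12]$.*

(b) *If a Borel mapping $w$ satisfies $\mathbb E[w]\in\partial F(0)$ for all distributions supported on at most four points, then $\mathbb E[w]=0$ under $\rho_0$.*

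*Proof* For $\delta>0$ put $a_0:=\delta$ and $a_j:=\min\{\delta,\,2M_{j-1}/(jM_j)\}$. This sequence is nonincreasing, and its sum tends to $0$ with $\delta$. For large $j$ the minimum is attained by the second term, so $2^j/(a_0\cdots a_j)=O(j!M_j)$. By Theorem 8, after translating and multiplying by small constants, we obtain nonzero smooth functions $\chi_k\ge0$, $k\in\mathbb N$, with
$$\operatorname{supp}\chi_k\subseteq(2^{-k-1},2^{-k}),\qquad|\chi_k^{(j)}|\le2^{-k}j!M_j\quad(j\ge0).$$
For $A\subseteq\mathbb N$, the function $\varphi_A:=\sum_{k\in A}\chi_k$ is of class $C^M$, and $\varphi_A(0)=\varphi_A'(0)=0$.

Let $\Xi:=\{-1,1\}\times2^{\mathbb N}$, identified with a Cantor subset of $\mathbb R$. For $\xi=(b,A)$ put $b(\xi):=b$ and $g(\xi,x):=x_2-\varphi_A(x_1)$. Where $g\ne0$,
$$\nabla_xf(\xi,x)=\big(0,\,-b\,\mathbf 1_{\{g(\xi,x)>0\}}\big)+o(1)\qquad(x\to0).$$
Up to a null set, $(-1,1)^2$ is the union of the following regions:

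- $x_2<0$, where $g<0$ for all $\xi$;
- $x_2>\varphi_{\mathbb N}(x_1)$, where $g>0$ for all $\xi$;
- $0<x_2<\chi_k(x_1)$, for $k\in\mathbb N$, where $g>0$ exactly when $k\notin A$.

The regions of the third kind are nonempty, lie at positive distance from $0$, and shrink to $0$ as $k\to\infty$. So for finitely supported $\rho$, formula (16) gives

$$\partial F(0)=\{0\}\times\operatorname{co}\big(\{0,-\mathbb E[b]\}\cup\Lambda\big),\tag{15}$$

where $\Lambda$ is the set of cluster points of the sequence $\mathbb E[b\,\mathbf 1_A(k)]-\mathbb E[b]$. Let $\rho_0$ be uniform on $(1,\text{even numbers})$ and $(-1,\text{odd numbers})$. Then (a) follows from (15).

Let $w$ be as in (b). Point masses show that $w=(0,w_2)$. Put $\nu(A):=w_2(1,A)-w_2(1,\emptyset)$. We apply (15) to three lists of points, each with equal weights.

1. The list $(1,A),(-1,A)$ gives $w_2(-1,A)=-w_2(1,A)$.
2. The list $(1,A),(-1,\emptyset)$ gives $0\le\nu(A)\le1$, with $\nu(A)=0$ for finite $A$.
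3. For disjoint $A$ and $B$, the list $(1,A\cup B),(1,\emptyset),(-1,A),(-1,B)$ gives $\nu(A\cup B)=\nu(A)+\nu(B)$.

Thus $\nu$ is a Borel function on $2^{\mathbb N}$ that is unchanged by finite modifications of $A$. By the topological zero–one law, it equals a constant $\nu_0$ on a comeager set $\mathcal G$.

For $r=2,3$, consider the space of colorings of $\mathbb N$ with $r$ colors. The mapping from a coloring to any one of its color classes is continuous and open, so the preimage of $\mathcal G$ is comeager. Hence $\mathbb N$ can be partitioned into $r$ members of $\mathcal G$. It follows that $2\nu_0=\nu(\mathbb N)=3\nu_0$, so $\nu(\mathbb N)=0$.

Since $\nu$ is nonnegative and additive, it vanishes identically. Therefore $w_2(b,A)=b\,w_2(1,\emptyset)$, which has expectation $0$ under $\rho_0$. ∎

Theorems 3 and 5 together answer the question of the Introduction.

**Corollary 2** (The exact smoothness condition) *For a Denjoy–Carleman class $C^M$ as in Definition 4, the following are equivalent.*

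(a) *The class is quasianalytic.*

(b) *In every dimension, every CM integrand whose inner mappings $g(\xi,\cdot)$ are of class $C^M$ has a complete family of unbiased selections at $\bar x$.*

**Remark 2** Theorem 5 concerns selections that must be correct for finitely supported distributions, such as empirical distributions. It makes no claim about selections tailored to one distribution. Some measurability assumption is also needed. For a free ultrafilter $\mathcal U$, formula (15) shows that $w(b,A):=(0,\,b\lim_{\mathcal U}\mathbf 1_A(k)-b)$ is correct for all finitely supported distributions, and its expectation under $\rho_0$ is nonzero.

## 6 Conclusion

For CM integrands with analytic or quasianalytic inner mapping, the selection of Burke, Chen and Sun belongs to a family, indexed by polynomial curves, that determines $\partial F(\bar x)$ for every admissible distribution. This also describes the gap in (2). The two sides have support functions
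$$\sup_{\gamma\in\mathcal P}\mathbb E\langle u_\gamma,v\rangle\qquad\text{and}\qquad\mathbb E\Big[\sup_{\gamma\in\mathcal P}\langle u_\gamma,v\rangle\Big].$$
On the left all scenarios approach $\bar x$ along the same curve, and on the right each chooses its own. Among Denjoy–Carleman classes, only the quasianalytic ones always admit a complete family of unbiased selections. Each $\mathbb E[u_\gamma]$ is an ordinary expectation and can be estimated by sampling. The maximization over curves is nonconvex, and we make no claim about its cost.

## 7 Appendix: Background

### 7.1 Variational analysis

Let $\Phi$ be locally Lipschitz. We write $d\Phi(x)(v)$ for the one-sided directional derivative, when it exists, and $\widehat d\Phi(x)(v)$ for Clarke's generalized directional derivative. The latter is the support function of the compact convex set $\partial\Phi(x)$. For any Lebesgue null set $Z$ [6, Theorem 2.5.1],

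$$\partial\Phi(\bar x)=\operatorname{co}\{\lim\nabla\Phi(x^k)\mid x^k\to\bar x,\ x^k\notin Z,\ \nabla\Phi(x^k)\text{ exists}\}.\tag{16}$$

If $\Phi$ is directionally differentiable, then $\partial^M\Phi(\bar x)$ consists of the limits of vectors $z^k$ with $\langle z^k,\cdot\rangle\le d\Phi(x^k)$ and $x^k\to\bar x$. Both subdifferential mappings have closed graph. At a local minimizer of a sum of two locally Lipschitz functions, $0\in\partial^M\Phi_1(x)+\partial^M\Phi_2(x)$. See [13, Chapters 8–10].

### 7.2 Definable sets and quasianalytic classes

An o-minimal structure on the real field is a family of subsets of the spaces $\mathbb R^n$, called definable. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A mapping is definable if its graph is. We use the following facts from [8].

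- A definable set $Q$ is Borel, and $Q\setminus\operatorname{int}Q$ is Lebesgue null.
- A bounded definable function on $(0,\tau)$ has a limit at $0$.
- If all fibers of a definable set under a projection are finite, their cardinalities are bounded (uniform finiteness).
- Every point in the closure of a definable set is the limit of a definable curve in that set.

**Theorem 6** (Quasianalytic structures) [14, Theorem 1 and Sect. 5] *Let $C^M$ be quasianalytic. There is an o-minimal structure $\mathbb R_M$ in which the restrictions of $C^M$ functions to compact boxes are definable. Every bounded definable function $\varphi$ on $(0,\tau)$ has the following properties.*

(i) *Either $\varphi(t)=0$ for all small $t>0$, or there is an $N$ with $|\varphi(t)|\ge t^N$ for all small $t>0$.*

(ii) *For some integer $p\ge1$, the germ of $\varphi(t^p)$ at $0^+$ extends to a $C^\infty$ germ at $0$.*

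**Lemma 3** (Polynomial curves in open sets) *Let $O$ be open and definable in $\mathbb R_M$, with $\bar x\in\operatorname{cl}O$. Then there is a $\gamma\in\mathcal P$ with $\gamma(t)\in O$ for all small $t>0$.*

*Proof* Take a definable curve $\alpha$ in $O$ that tends to $\bar x$. By Theorem 6(ii) we may assume that it is smooth at $0$. By Theorem 6(i), there is an $N$ such that $\operatorname{dist}(\alpha(t),\mathbb R^n\setminus O)\ge t^N$ for small $t>0$. The Taylor polynomial of $\alpha$ of degree $N$ differs from $\alpha$ by $O(t^{N+1})$, so it has the required property. ∎

**Theorem 7** (Quantitative curve selection) [1] *Let $O\subseteq\mathbb R^k$ be a semialgebraic set described by polynomials of degree at most $D$, and let $x\in\operatorname{cl}O$. There is a semialgebraic path starting at $x$ and entering $O$ whose image has Zariski closure of degree at most $c\,D^{4k+3}$, where $c$ depends only on $k$.*

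**Theorem 8** (Bump functions) [9, Theorem 1.3.5] *Let $a_0\ge a_1\ge\cdots>0$ have finite sum $a$. There is a $C^\infty$ function $\chi\ge0$, supported in $[0,a]$ and with integral $1$, such that $|\chi^{(j)}|\le2^j/(a_0\cdots a_j)$ for all $j\ge0$.*

### 7.3 Measurability and category

In standard Borel spaces, projections of Borel sets are measurable for the completion of every Borel probability measure [10, Theorem 21.10]. A Borel set with countable sections is a countable union of graphs of Borel functions with Borel domains (the Lusin–Novikov theorem) [10, Theorem 18.10]. A Borel subset of $2^{\mathbb N}$ that is invariant under finite modifications is meager or comeager (the topological zero–one law) [10, Theorem 8.47]. Applied to sublevel sets, this shows that an invariant real Borel function is constant on a comeager set.
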